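\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exponential Weights Algorithms\\ in Supermodular Games with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider players who use exponential weights with constant learning rates and react to the realized actions of the others. We prove that in every finite strictly supermodular game with totally ordered action sets, the mixed action profile converges almost surely, and exponentially fast, to a Nash equilibrium. The number of players, the learning rates and the positive initial weights are arbitrary. Payoff ties are allowed, so the game may have no strict equilibrium and the limit may be mixed: the possible limits are exactly the quasi-strict equilibria in which at most one player randomizes. Convergence also holds in weakly supermodular games without ties. With both weak complementarities and ties it can fail robustly: we give an eight-player supermodular game where it fails with positive probability from every interior initial condition. As a by-product, continuous-time fictitious play converges from almost every initial belief in two-player supermodular games without ties.
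\end{abstract}

\noindent\textbf{Keywords:} Repeated Games, Exponential Weights Algorithms, Supermodular Games, Quasi-Strict Equilibrium, Fictitious Play.

\section{Introduction}

\noindent\textbf{Motivation:}
Suppose that each player of a finite game runs the exponential weights (EW) algorithm with a constant learning rate, on the actions actually played by the others. The mixed action profile $p^t$ is then a Markov chain. D'Andrea, Gensbittel and Renault \cite{DGR} showed that it can only converge to a \emph{Nash equilibrium with equalizing payoffs} (NEEP). They also proved that it does converge in strong coordination games, where all payoffs vanish off the diagonal. That proof uses a supermartingale tailored to the payoff matrix, and they show that changing a single entry can destroy it.

Two questions arise from their work. Is there a structural form of coordination that forces convergence? And which equilibria are the limits? The second question is about ties. Without ties every NEEP is a strict equilibrium. With ties, the $2\times2$ examples of \cite{DGR} show that the process may avoid all pure equilibria and end at a random point of a continuum of mixed ones.

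We answer both questions for strictly supermodular games, in which the gain from raising one's action increases with the actions of the others \cite{Topkis,MR}. This is the standard model of coordination in economics, and it covers price competition, search and technology adoption. Such games often have many equilibria, and in general they have no potential, even an ordinal one. For instance, three players on a directed cycle who each want to copy their predecessor have a cycle of strict best replies, and a small perturbation makes this game strictly supermodular.

\medskip
\noindent\textbf{Related literature:}
For EW and related algorithms, the local stability of strict equilibria is well understood \cite{GVM}. Global results include convergence in potential games with decreasing rates \cite{CHM}, and attraction to the boundary in zero-sum games with constant rates \cite{BNP}. Among recent works, \cite{CLM} shows that only pure equilibria can be limits under exogenous payoff noise, and \cite{ALM} shows that in weakly acyclic games without ties the minimal attractors of the deterministic dynamics are the strict equilibria. Neither statement implies that a given trajectory converges.

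In supermodular games, Milgrom and Roberts \cite{MR} proved that adaptive learning is eventually confined between the smallest and the largest equilibrium. This gives convergence when the equilibrium is unique. Apart from \cite{DGR}, the results closest to ours are those of Hofbauer and Sandholm \cite{HS} and of Bena\"im and Faure \cite{BF}: in strictly supermodular games, smooth fictitious play with a fixed smoothing converges to perturbed equilibria. They rely on Hirsch's theory of cooperative differential equations \cite{Hirsch} and on a nondegenerate noise. Neither is available here. EW is a logit reply to past play with a temperature of order $1/t$, so its limit dynamics is discontinuous, and its noise is exponentially small away from indifference.

For exact fictitious play, convergence is known under diminishing returns \cite{Krishna} and in nondegenerate $3\times m$ and $4\times4$ games \cite{Berger07}. Berger \cite{Berger09} found a flaw in a published proof of the general case and recorded the question as open.

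\medskip
\noindent\textbf{Our contribution:}
All action sets are finite and totally ordered. Our main result, Theorem \ref{thm:main}, states that in a strictly supermodular game $p^t$ converges almost surely, for all learning rates and all interior initial conditions, with no genericity assumption on the payoffs. The possible limits are exactly the quasi-strict NEEP. In particular, every limit is a NEEP with maximal support, and a pure equilibrium that is not strict is never a limit. This answers the first open question of \cite{DGR} for this class of games. (The class neither contains nor is contained in that of strong coordination games.)

The same proof gives convergence in weakly supermodular games without ties (Theorem \ref{thm:noties}). If complementarities are weak and ties are present, convergence can fail with positive probability from every interior initial condition (Theorem \ref{thm:counter}). The method also shows that continuous-time fictitious play converges from almost every initial belief in two-player supermodular games without ties, with no assumption of diminishing returns (Corollary \ref{cor:fp}).

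The proof uses no Lyapunov function. Next to the true play we build a second one, which is higher at every stage and has almost the same law. We show that unless the true play settles down, a bounded integer-valued statistic is strictly larger for the second play. Since the two laws are close, this event has small probability. Comparing nearby laws in this way is a known device for anti-concentration, see \cite{Chatterjee}. The separation of two ordered plays is in the spirit of Hirsch's limit set dichotomy \cite{Hirsch}, and we obtain it by adapting the sliding method \cite{BN} to dilations of time. Ties need a further argument, because near a tied equilibrium the process is driven by rare deviations.

Section \ref{sec:model} presents the model. Section \ref{sec:paths} contains the deterministic separation result, Section \ref{sec:second} constructs the second play, and Section \ref{sec:ties} deals with ties. The convergence theorems are proved in Section \ref{sec:conv} and the counterexample in Section \ref{sec:counter}. Section \ref{sec:open} lists open questions.

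\section{Model}\label{sec:model}

The game $G$ has $n\ge2$ players. Player $i$ has action set $A_i=\{1,\dots,m_i\}$, with $m_i\ge2$, and payoff function $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. Profiles are ordered coordinatewise. We put $\Delta=\prod_i\Delta(A_i)$ and view $p\in\Delta$ as a product probability on $A$.

Fix learning rates $\eta_i>0$ and a fully mixed profile $p^0\in\Int(\Delta)$. At stage $t=0,1,\dots$ the profile $a^t$ is drawn from $p^t$, and
\[
p_i^{t+1}(c)=\frac{p_i^t(c)\,e^{\eta_iu_i(c,a^t_{-i})}}{\sum_{d\in A_i}p_i^t(d)\,e^{\eta_iu_i(d,a^t_{-i})}},\qquad c\in A_i .
\]
The law of the \emph{play} $(a^t)_t$ is $\P_{p^0}$, and $\cF_t=\sigma(a^0,\dots,a^{t-1})$. Replacing $u_i$ by $\eta_iu_i$ affects none of our assumptions or conclusions, so we take $\eta_i=1$ in all proofs.

\medskip
\noindent\textbf{Notations:}
For $\sigma\in\Delta(A)$, the expectation of $\phi:A\to\mathbb R$ is written $\sigma[\phi]$. A \emph{comparison} of player $i$ is a triple $f=(i,c,d)$ with $c<d$ in $A_i$, and $\cC$ is the set of all comparisons. Put
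\[
g_f(a)=u_i(d,a_{-i})-u_i(c,a_{-i}),\qquad z_f^t=\log\frac{p^t_i(d)}{p^t_i(c)},\qquad v_f^t=\Var_{p^t}(g_f).
\]
The algorithm then reads
\begin{equation}\label{eq:z}
z_f^{t+1}=z_f^t+g_f(a^t).
\end{equation}
For real $s\ge0$ we write $p^s,z_f^s,v_f^s$ for the values at stage $\lfloor s\rfloor$, and $V_f^s=\int_0^sv_f^r\,dr$.

\begin{definition}
$G$ is (weakly) \emph{supermodular} if every $g_f$ is nondecreasing. It is \emph{strictly supermodular} if, for every comparison $f$ of every player $i$, $g_f$ is strictly increasing in $a_j$ for each $j\ne i$. It has \emph{no ties} if no $g_f$ takes the value $0$.
\end{definition}

\emph{Until the end of Section \ref{sec:conv}, $G$ is either strictly supermodular, or supermodular without ties.} We put $L=\max_{f,a}|g_f(a)|$ and $\kappa=1/(8L)$. We denote by $\alpha$ the smallest nonzero number of the form $|g_f(a)|$ or $|g_f(a)-g_f(a')|$.

\begin{definition}
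A Nash equilibrium $\sigma\in\Delta$ is a \emph{NEEP} \cite{DGR} if, for each $i$, all actions in the support of $\sigma_i$ give the same payoff against each pure profile in the support of $\sigma_{-i}$. It is \emph{quasi-strict} if the support of each $\sigma_i$ contains all pure best replies to $\sigma_{-i}$.
\end{definition}

In a strictly supermodular game, the NEEP are the equilibria in which at most one player randomizes. Indeed, if player $i$ randomizes in a NEEP $\sigma$, some $g_f$ vanishes on the support of $\sigma_{-i}$. This support is a product set, so it must be a single point.

We use L\'evy's form of the Borel--Cantelli lemma \cite[Theorem 12.15]{Williams}. For a filtration $(\mathcal G_t)$ and events $E_t\in\mathcal G_{t+1}$, almost surely the series $\sum\one_{E_t}$ and $\sum\P(E_t\mid\mathcal G_t)$ either both converge, or both diverge with equivalent partial sums. In particular, almost surely,
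\begin{equation}\label{eq:lln}
\frac1t\sum_{r<t}\big(\one_{a^r=a}-p^r(a)\big)\longrightarrow0\qquad\text{for all }a\in A.
\end{equation}

The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[a)] Let $f$ be a comparison of player $i$. Let $N_f^t$ be the number of stages $r<t$ with $g_f(a^{r+1})\ne g_f(a^r)$. Almost surely there is $C<\infty$ such that $N_f^t\le C(1+V_f^t)$ for all $t$. If $G$ is strictly supermodular, the same bound holds for the number of stages $r<t$ with $a_{-i}^{r+1}\ne a_{-i}^r$.
\item[b)] For an integer $t$, let
\[
F^t=\max_{f}\ \sup_{s\ge t}\ \Big\{\Big|z_f^s-z_f^t-\int_t^sp^r[g_f]\,dr\Big|-\kappa\,(V_f^s-V_f^t)\Big\}.
\]
Then $\P_{p^0}(F^t>L+x)\le2|\cC|e^{-\kappa x}$ for all $x\ge0$.
\end{enumerate}
\end{lemma}

\section{Ordered Paths}\label{sec:paths}

This section is deterministic. A \emph{path} is a measurable map $\mu:(0,\infty)\to\Delta(A)$, and its average is $\bar\mu(s)=\frac1s\int_0^s\mu(r)\,dr$. A profile $a$ is an $\varepsilon$-best reply to $\sigma\in\Delta(A)$ if each $a_i$ is $\varepsilon$-optimal against the marginal of $\sigma$ on $A_{-i}$.

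\begin{definition}
A path $\mu$ is \emph{adaptive} if, for every $\varepsilon>0$, the $\mu(s)$-probability of the $\varepsilon$-best replies to $\bar\mu(s)$ tends to $1$ as $s\to\infty$. It \emph{stalls at $\sigma$} if $\sigma$ is a cluster point of $\bar\mu(s)$ as $s\to\infty$ and, for some $i$, the marginal of $\sigma$ on $A_{-i}$ is a Dirac mass. Its \emph{level} is the integer
\[
\ell(\mu)=\min\Big\{\sum_ia_i\ :\ a\in A,\ \limsup_{s\to\infty}\bar\mu(s)(a)>0\Big\}.
\]
\end{definition}

By \eqref{eq:z} and \eqref{eq:lln}, the path $\mu(s)=p^s$ satisfies $z_f^s/s-\bar\mu(s)[g_f]\to0$ almost surely. It is therefore almost surely adaptive.

We study a path through its \emph{scaling limits}. Given $s_m\to\infty$, along a subsequence the maps $s\mapsto\mu(s_ms)$ converge weakly-$*$ in $L^\infty$ to a path $\nu$. Then $\bar\mu(s_ms)\to\bar\nu(s)$ uniformly on compact subsets of $(0,\infty)$, so each $\bar\nu(s)$ is a cluster point of $\bar\mu$. Let $\Gamma(s)$ be the set of profiles $a$ such that $\int_I\nu(r)(a)\,dr>0$ for every neighborhood $I$ of $s$. The correspondence $\Gamma$ has a closed graph, and $\Gamma(s)$ contains the support of $\nu(s)$ for almost every $s$. If $\mu$ is adaptive, then
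\begin{equation}\label{eq:br}
\text{for every $s>0$, every $a\in\Gamma(s)$ is a best reply to $\bar\nu(s)$.}
\end{equation}
Indeed, if $a$ is not a best reply to $\bar\nu(s)$, then $\mu(s_mr)(a)\to0$ for all $r$ near $s$.

\begin{lemma}\label{lem:stall}
If an adaptive path stalls at $\sigma$, then $\sigma$ is a Nash equilibrium in which at most one player randomizes. If $G$ has no ties, $\sigma$ is a strict equilibrium.
\end{lemma}

\begin{proof}
Write $\sigma=(\sigma_i,b_{-i})=\lim\bar\mu(s_m)$ and take a scaling limit $\nu$ along $(s_m)$. Then $\bar\nu(1)=\sigma$, so the marginal of $\nu(s)$ on $A_{-i}$ is $b_{-i}$ for almost every $s<1$. By \eqref{eq:br} for $s<1$, $\sigma_i$ charges only best replies to $b_{-i}$. Moreover $\Gamma(1)$ contains a profile $a$ with $a_{-i}=b_{-i}$, so each $b_k$, $k\ne i$, is a best reply to $\sigma$. Without ties, best replies to pure profiles are unique, which gives the last claim.
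\end{proof}

\begin{definition}
Let $\Lambda>1$. A path $\mu'$ \emph{dominates $\mu$ with window $\Lambda$} if, whenever $a'\not\ge a$, the product $\mu(s)(a)\,\mu'(s')(a')$ tends to $0$ as $s\to\infty$, uniformly over $s'\in[s/\Lambda,\Lambda s]$.
\end{definition}

\begin{proposition}\label{prop:slide}
Let $\mu$ and $\mu'$ be adaptive paths, and assume that $\mu$ does not stall. If $\mu'$ dominates $\mu$ with some window, then it does so with every window, and $\ell(\mu')>\ell(\mu)$.
\end{proposition}

The idea is to widen the window until the two paths touch, and to show that each contact is caused by an earlier one.

\begin{proof}
Let $\Lambda>1$ be the supremum of the valid windows, and suppose that $\Lambda<\infty$.

\emph{Step 1: a first contact.}
For large $m$, the window $\Lambda+1/m$ is not valid and the window $\Lambda-1/m$ is valid. So there are arbitrarily late pairs of times, inside the first window and outside the second, at which some $a'\not\ge a$ are played with probabilities bounded away from $0$. Both paths are adaptive. After extracting a subsequence, we thus obtain profiles $a'\not\ge a$ and times $s_m,s_m'\to\infty$ such that $s'_m/s_m\to\lambda\in\{1/\Lambda,\Lambda\}$, and such that $a$ and $a'$ are $1/m$-best replies to $\bar\mu(s_m)$ and $\bar\mu'(s_m')$ respectively.

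Let $\nu,\nu'$ be scaling limits of $\mu,\mu'$ along a common subsequence of $(s_m)$, with correspondences $\Gamma,\Gamma'$. Integrating the definition of domination over small rectangles gives
\begin{equation}\label{eq:order}
b\in\Gamma(s),\quad b'\in\Gamma'(s'),\quad 1/\Lambda<s'/s<\Lambda\qquad\Longrightarrow\qquad b'\ge b .
\end{equation}
Call $s>0$ a \emph{contact time} if, for some comparison $f$,
\begin{equation}\label{eq:contact}
\bar\nu(s)[g_f]\ \ge\ 0\ \ge\ \bar\nu'(\lambda s)[g_f].
\end{equation}
If $\bar\nu(s)$ and $\bar\nu'(\lambda s)$ have best replies $b$ and $b'$ with $b'\not\ge b$, then $s$ is a contact time: take $f=(i,b_i',b_i)$ with $b_i'<b_i$. In particular $1$ is a contact time.

\emph{Step 2: the past of a contact is monotone.}
Let $s$ and $f$ satisfy \eqref{eq:contact}, where $f$ is a comparison of player $i$. Put
\[
\gamma(r)=\nu(r)[g_f],\qquad \gamma'(r)=\nu'(\lambda r)[g_f],\qquad J(r)=(\lambda r/\Lambda,\ \lambda\Lambda r).
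\]
The interval $J(r)$ has $r$ as its right endpoint if $\lambda=1/\Lambda$, and as its left endpoint if $\lambda=\Lambda$. By \eqref{eq:order}, for almost every $r$,
\begin{equation}\label{eq:max}
\gamma'(r)\ \ge\ \max_{\Gamma(r_1)}g_f\qquad\text{for all }r_1\in J(r).
\end{equation}
The right-hand side is at least $\gamma(r_1)$ for almost every $r_1$. Lebesgue's differentiation theorem gives $\gamma'\ge\gamma$ almost everywhere. On the other hand, \eqref{eq:contact} says that $\int_0^s\gamma'\le0\le\int_0^s\gamma$. Hence
\[
\gamma'=\gamma\ \text{ a.e. on }(0,s),\qquad\int_0^s\gamma=0 .
\]
By \eqref{eq:max}, we now have $\gamma(r)\ge\gamma(r_1)$ for almost all $r<s$ and $r_1\in J(r)$. So $\gamma$ agrees almost everywhere on $(0,s)$ with a monotone function. At a continuity point $r_1$ of this function, let $r\to r_1$ in \eqref{eq:max}. We get $\gamma(r_1)\ge\max_{\Gamma(r_1)}g_f$ for almost every $r_1<s$. This means that $g_f$ is constant on the support of $\nu(r_1)$. Thus, up to a null set, $\gamma$ is a monotone step function on $(0,s)$ with values in the finite set $g_f(A)$.

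\emph{Step 3: this step function is not constant.}
Otherwise it equals $0$, and $g_f$ vanishes on the support of $\nu(r_1)$ for almost every $r_1<s$. The game then has ties, so it is strictly supermodular. For almost every $r<s$ we have $\gamma'(r)=0$, so there is $b'\in\Gamma'(\lambda r)$ with $g_f(b')\le0$. If $r_1\in J(r)$, $b\in\Gamma(r_1)$ and $g_f(b)=0$, then $b\le b'$ by \eqref{eq:order}, and strict supermodularity forces $b_{-i}=b'_{-i}$. So the marginal of $\nu$ on $A_{-i}$ is almost everywhere equal to one Dirac mass on $J(r)\cap(0,s)$. These open intervals cover $(0,s)$, hence the Dirac mass is the same throughout. Then $\mu$ stalls at $\bar\nu(s)$, which is excluded.

\emph{Step 4: an earlier contact.}
Let $r_f\in(0,s)$ be the first jump of $\gamma$. It is the supremum of the $r$ such that $\nu(\cdot)[g_f]$ is almost everywhere constant on $(0,r)$, so it depends on $f$ but not on $s$. On the two sides of $r_f$, the function $\gamma=\gamma'$ takes two distinct values $x<y$. Since $\Gamma$ and $\Gamma'$ have closed graphs, there are $b\in\Gamma(r_f)$ and $b'\in\Gamma'(\lambda r_f)$ with $g_f(b)\ge y>x\ge g_f(b')$. Then $b'\not\ge b$, and by \eqref{eq:br} $r_f$ is a contact time.

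Starting from the contact time $1$, we get an infinite strictly decreasing sequence of numbers of the form $r_f$. As $\cC$ is finite, this is impossible. Hence $\Lambda=\infty$.

\emph{Step 5: the levels.}
Let $a'$ attain the minimum defining $\ell(\mu')$. Take scaling limits of both paths along times $s_m$ at which $\bar\mu'(s_m)(a')$ is bounded away from $0$. Then $a'\in\Gamma'(s')$ for some $s'$, and \eqref{eq:order} holds with $\Lambda=\infty$. So $\bar\nu(1)$ is carried by $\{a:a\le a'\}$. It is a cluster point of $\bar\mu$ and $\mu$ does not stall, so it charges some $a\le a'$ with $a\ne a'$. Therefore $\ell(\mu)<\ell(\mu')$.
\end{proof}

\section{A Second Play}\label{sec:second}

Given another play $(\hat a^t)_t$, we write $\hat p^t,\hat z_f^t,\hat v_f^t,\hat V_f^t,\hat F^t$ for the quantities computed from it by the formulas of Section \ref{sec:model}, with $\hat p^0=p^0$. We put $\mu(s)=p^s$ and $\hat\mu(s)=\hat p^s$. A comparison $f$ is \emph{active} if $V_f^\infty+\hat V_f^\infty=\infty$. The next two lemmas are proved in the Appendix.

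\begin{lemma}\label{lem:tilt}
For every $\varepsilon>0$ there are two plays on a common probability space such that:
\begin{enumerate}
\item[a)] $(a^t)_t$ has law $\P_{p^0}$. The law of $(\hat a^t)_t$ is absolutely continuous with respect to $\P_{p^0}$, and within $\varepsilon$ of it in total variation.
\item[b)] $\hat a^t\ge a^t$ for all $t$. In particular $\hat z_f^t\ge z_f^t$ for all $f$ and $t$.
\item[c)] Almost surely, $\hat z_f^t-z_f^t\to\infty$ for every active $f$.
\end{enumerate}
\end{lemma}

By a), every almost sure property of the EW process also holds for the second play.

\begin{lemma}\label{lem:drift}
Let $p,\hat p\in\Int(\Delta)$ have log-ratios $z_f,\hat z_f$. Put $K=\log(4n)$ and
\[
D_f=\max(-z_f,0)+\max(\hat z_f,0),\qquad R(p,\hat p)=\sum_{f\,:\ \hat z_f-z_f<K}e^{-D_f}.
\]
\begin{enumerate}
\item[a)] If $a\sim p$ and $\hat a\sim\hat p$ are independent, then $\P(\hat a\not\ge a)\le\sum_fe^{-D_f}$.
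\item[b)] For every $f$,\quad $\hat p[g_f]-p[g_f]\ \ge\ 2\kappa\big(\Var_p(g_f)+\Var_{\hat p}(g_f)\big)-15nL\,R(p,\hat p)$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:tilt} orders the two plays at equal times. We now show that they remain ordered when one of them is slightly accelerated.

\begin{proposition}\label{prop:window}
For the plays of Lemma \ref{lem:tilt}, almost surely, if $\mu$ does not stall then $\ell(\hat\mu)>\ell(\mu)$.
\end{proposition}

\begin{proof}
Assume that $\mu$ does not stall. By Proposition \ref{prop:slide}, it is enough to show that $\hat\mu$ dominates $\mu$ with some window. All constants below may be random.

\emph{Step 1.} We claim that there is $B<\infty$ such that, for every $f$,
\begin{equation}\label{eq:summable}
\int_0^\infty\exp\big(-|z_f^s|/4-BV_f^s\big)\,ds<\infty .
\end{equation}
Suppose first that $G$ has no ties. On the stages where $N_f^t=k$, the sequence $z_f^t$ is an arithmetic progression whose step is at least $\alpha$ in absolute value. The sum of $e^{-|z_f^t|/4}$ over these stages is therefore bounded independently of $k$. By Lemma \ref{lem:basic}a), $e^{-CV_f^t}\le e^{C-k}$ on these stages, and \eqref{eq:summable} follows.

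Suppose now that $G$ is strictly supermodular, and let $f$ be a comparison of player $i$. Since $\mu$ does not stall, \eqref{eq:lln} shows that $a_{-i}^t$ changes infinitely often and that the ratios of consecutive change times are eventually bounded. By Lemma \ref{lem:basic}a), $\liminf V_f^s/\log s>0$. This gives \eqref{eq:summable}, and shows that all comparisons are active in this case.

\emph{Step 2.} By Lemma \ref{lem:basic}b) and absolute continuity, the variables $\max(F^t,\hat F^t)$ are tight. By Fatou's lemma, there is almost surely $F<\infty$ such that $\max(F^t,\hat F^t)\le F$ for infinitely many $t$. Let $t_0$ be such a stage, to be chosen large.

For $\lambda\in[1/2,2]$ and $r\ge0$, we compare the first play at time $t_0+r$ with the second at time $t_0+\lambda r$. Let $D_f(r)$ and $R(r)$ be the corresponding quantities of Lemma \ref{lem:drift}, and put
\[
M_f(r)=\hat z_f^{\,t_0+\lambda r}-\lambda z_f^{t_0+r},\qquad
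W_f(r)=\big(V_f^{t_0+r}-V_f^{t_0}\big)+\big(\hat V_f^{t_0+\lambda r}-\hat V_f^{t_0}\big).
\]
Multiply the inequality of Lemma \ref{lem:drift}b) by $\lambda$ and integrate it over $[0,r]$. Half of its variance term absorbs the variance terms in the definitions of $F^{t_0}$ and $\hat F^{t_0}$. We obtain
\begin{equation}\label{eq:margin}
M_f(r)\ \ge\ M_f(0)-3F+\frac\kappa2W_f(r)-30nL\int_0^rR .
\end{equation}

If $f$ is not active, then $G$ has no ties. By Lemma \ref{lem:basic}a), $g_f(a^t)$ and $g_f(\hat a^t)$ are eventually equal to nonzero constants $x\le\hat x$. Either $x<0$ or $\hat x>0$, so $D_f(r)\ge\alpha(t_0+r)/4$ for all $r$ and $\lambda$ once $t_0$ is large.

We now fix $t_0$ so large that the inactive comparisons contribute at most $1/4$ to $\int_0^\infty R$, and that
\[
\hat z_f^{\,t_0}-z_f^{t_0}\ge3F+30nL+K+2\qquad\text{for every active }f.
\]
This is possible by Lemma \ref{lem:tilt}c).

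\emph{Step 3.} Let $\zeta\in(0,1/2]$ satisfy $\zeta\max_f|z_f^{t_0}|\le1$, and let $|\lambda-1|\le\zeta$. As long as $\int_0^rR\le1$, inequality \eqref{eq:margin} gives
\begin{equation}\label{eq:margin2}
M_f(r)\ \ge\ K+1+\frac\kappa2W_f(r)\qquad\text{for every active }f.
\end{equation}
Write $z=z_f^{t_0+r}$ and $\hat z=\hat z_f^{\,t_0+\lambda r}=\lambda z+M_f(r)$. Since $M_f(r)\ge0$ and $\lambda\in[1/2,2]$, we have
\begin{equation}\label{eq:D}
D_f(r)\ge|z|/2\qquad\text{and}\qquad D_f(r)\ge M_f(r)/2 .
\end{equation}
The comparison $f$ contributes to $R(r)$ only if $M_f(r)+(\lambda-1)z<K$. By \eqref{eq:margin2}, this requires $\zeta|z|\ge1+\kappa W_f(r)/2$. Its contribution is therefore at most
\[
e^{-1/(4\zeta)}\exp\Big(-\frac{|z_f^{t_0+r}|}{4}-\frac{\kappa}{8\zeta}\big(V_f^{t_0+r}-V_f^{t_0}\big)\Big).
\]
By \eqref{eq:summable}, we can choose $\zeta$ so small that the integrals of these bounds over $r\ge0$ add up to at most $1/4$.

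Thus $\int_0^rR\le1$ implies $\int_0^rR\le1/2$. By continuity the integral never exceeds $1/2$, and \eqref{eq:margin2} holds for all $r$. By \eqref{eq:D} and Step 2, every $D_f(r)$ tends to infinity with $r$, uniformly over $|\lambda-1|\le\zeta$. Lemma \ref{lem:drift}a) shows that $\hat\mu$ dominates $\mu$ with window $1+\zeta/2$.
\end{proof}

\section{Nash Equilibria with Ties}\label{sec:ties}

We turn to the plays that stall. Fix $b\in A$. A \emph{deviation} is a pair $(k,c)$ with $c\in A_k\setminus\{b_k\}$. It is \emph{upward} if $c>b_k$ and \emph{downward} if $c<b_k$. It is \emph{tied} if $u_k(c,b_{-k})=u_k(b)$ and \emph{losing} if $u_k(c,b_{-k})<u_k(b)$. Its \emph{odds} at $p\in\Int(\Delta)$ are $\rho_{k,c}=p_k(c)/p_k(b_k)$.

While $b$ is played, the odds of a tied deviation stay constant. However small they are, some deviation will occur. The next lemma says that when upward and downward deviations compete, a large initial advantage is decisive.

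\begin{lemma}\label{lem:trap}
Let $G$ be strictly supermodular. There is $\delta>0$ with the following property. Let $j$ be a player, $b\in A$ and $p\in\Int(\Delta)$. Assume that every downward deviation from $b$ is tied or losing and has odds at most $\delta$ at $p$. Assume also one of the following:
\begin{enumerate}
\item[(i)] no player other than $j$ has a tied downward deviation;
\item[(ii)] there is a tied upward deviation $(j,d)$ such that $\rho_{k,c}\le\delta\rho_{j,d}$ for all tied downward deviations $(k,c)$.
\end{enumerate}
Then $\P_p(a^t_{-j}\ge b_{-j}\ \ \forall t\ge0)\ge1/2$.
\end{lemma}

\begin{proof}
Put $\beta=(1-e^{-\alpha})/2$, and choose $\delta$ with $|A|e^L\delta\le\beta$ and $6|\cC|\delta\le\beta$. Call \emph{forbidden} the downward deviations of the players $k\ne j$ and the losing downward deviations of $j$. Let $\tau$ be the first stage at which a forbidden deviation is played. Then
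\[
\P_p(\tau<\infty)\ \le\sum_{(k,c)\text{ forbidden}}\ \sum_{t\ge0}\E\big[\rho^t_{k,c}\one_{t\le\tau}\big].
\]
It suffices to bound each inner sum by $3\delta/\beta$.

Before $\tau$ we have $a_{-j}^t\ge b_{-j}$. So up to stage $\tau$, the odds of the downward deviations of $j$ do not increase, and in case (ii) $\rho_{j,d}^t$ does not decrease. If $(j,c)$ is forbidden, then $\rho^t_{j,c}\le\delta e^{-\alpha t}$ for $t\le\tau$, which gives the bound.

Let now $k\ne j$, $c<b_k$ and $g=g_{(k,c,b_k)}$, so that $\rho_{k,c}^{t+1}=\rho_{k,c}^te^{-g(a^t)}$. On the event $\{t\le\tau\}$, consider
\[
X^t=\E\big[e^{-g(a^t)}\one_{t<\tau}\mid\cF_t\big].
\]
If $(k,c)$ is losing, then $g(a)\ge\alpha$ for $a\ge b$. Also $a_j^t<b_j$ has conditional probability at most $|A|\delta$. Hence $X^t\le e^{-\alpha}+|A|e^L\delta\le1-\beta$, and the inner sum is at most $\delta/\beta$.

If $(k,c)$ is tied, we are in case (ii). Put $\rho=\min(1,\rho^0_{j,d})$, so that $\rho^0_{k,c}\le\delta\rho$. Let $\pi$ be the conditional probability that $a^t_j>b_j$. We have $\pi\ge\rho\,p_j^t(b_j)$ and $1-\pi\le2p_j^t(b_j)$, so $\pi\ge\rho/3$. The conditional probability that $j$ plays a tied downward deviation is at most $|A|\delta\pi$. For $a\ge b$ we have $g(a)\ge0$, and by strict supermodularity $g(a)\ge\alpha$ if moreover $a_j>b_j$. Hence
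\[
X^t\ \le\ 1-2\beta\pi+|A|e^L\delta\pi\ \le\ 1-\beta\rho/3 .
\]
The inner sum is at most $\delta\rho\cdot3/(\beta\rho)=3\delta/\beta$.
\end{proof}

By the Markov property and L\'evy's $0$--$1$ law, almost surely,
\begin{equation}\label{eq:trap}
\begin{gathered}
\text{if $(j,b,p^t)$ satisfies the assumptions of Lemma \ref{lem:trap} for infinitely many $t$,}\\
\text{then $a_{-j}^t\ge b_{-j}$ for all large $t$.}
\end{gathered}
\end{equation}
This also holds for the second play. Reversing the order on every $A_i$ gives a mirror statement, with the same $\delta$.

\begin{definition}
A play \emph{settles} if all players, except at most one, play a constant action from some stage on.
\end{definition}

\begin{proposition}\label{prop:ties}
For the plays of Lemma \ref{lem:tilt}, almost surely, if $\mu$ stalls and $(a^t)_t$ does not settle, then $\liminf\hat a_i^t>\liminf a_i^t$ for some player $i$.
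\end{proposition}

\begin{proof}
Suppose that $\mu$ stalls at $\sigma$, that $(a^t)_t$ does not settle, and that
\begin{equation}\label{eq:same}
\liminf\hat a_i^t=\liminf a_i^t\qquad\text{for all }i.
\end{equation}
By Lemma \ref{lem:stall}, $\sigma$ is a Nash equilibrium. If $\sigma$ is pure, it is a cluster point of $(p^t)_t$. Almost surely, a strict equilibrium which is a cluster point of $(p^t)_t$ is played at all large stages \cite[Lemma 2c)]{DGR}. So $\sigma$ is not strict. By Lemma \ref{lem:stall}, $G$ has ties and is therefore strictly supermodular.

For each $i$, the profile $a^t_{-i}$ changes infinitely often. By Lemmas \ref{lem:basic}a) and \ref{lem:tilt}c),
\begin{equation}\label{eq:gap}
\hat z_f^t-z_f^t\to\infty\qquad\text{for every }f.
\end{equation}
So, relative to any profile $b$, the ratio $\hat\rho^t_{k,c}/\rho^t_{k,c}$ tends to $0$ for downward deviations and to $\infty$ for upward ones.

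\emph{Case 1: $\sigma=(\sigma_j,b_{-j})$ with $\sigma_j$ not pure.}
Let $b_j$ be the largest action in the support of $\sigma_j$, and let $c<b_j$ be another action in this support. Both are best replies to $b_{-j}$. For $k\ne j$ and any comparison $f=(k,c',b_k)$, strict supermodularity gives $g_f(b)>\sigma[g_f]\ge0$. So the downward deviations of these players from $b$ are losing.

Since $\sigma(b)>0$, $p^t(b)$ is bounded away from $0$ along a subsequence. Along it, the odds of all downward deviations at $\hat p^t$ tend to $0$ by \eqref{eq:gap}. By \eqref{eq:trap} in case (i), $\hat a_{-j}^t\ge b_{-j}$ for large $t$. By \eqref{eq:same}, also $a_{-j}^t\ge b_{-j}$ for large $t$. As $a^t_{-j}\ne b_{-j}$ infinitely often, $z^t_{(j,c,b_j)}\to\infty$. Hence $p_j^t(c)\to0$, which contradicts $\sigma_j(c)>0$.

\emph{Case 2: $\sigma=b$ is pure and not strict.}
Consider a subsequence along which $p^t\to b$. Let $\rho_+^t$ and $\rho_-^t$ be the largest odds at $p^t$ of a tied upward and of a tied downward deviation, with the value $0$ if there is none. They are not both $0$.

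Suppose that $\rho_+^t\le\delta\rho_-^t$ infinitely often along the subsequence. We may assume that $\rho_-^t$ is attained at a fixed deviation $(j,d)$. The mirror form of \eqref{eq:trap} in case (ii), applied to the first play, gives $a_{-j}^t\le b_{-j}$ for large $t$.

Otherwise $\rho_-^t<\rho_+^t/\delta$ eventually along the subsequence, and we may assume that $\rho_+^t$ is attained at a fixed deviation $(j,d)$. By \eqref{eq:gap}, case (ii) of Lemma \ref{lem:trap} then applies to $\hat p^t$ infinitely often. By \eqref{eq:trap} and \eqref{eq:same}, $a_{-j}^t\ge b_{-j}$ for large $t$.

In both situations the positive sequence $\rho_{j,d}^t$ is eventually nondecreasing. This contradicts $p^t\to b$ along the subsequence.
\end{proof}

\section{A Convergence Theorem for Supermodular Games}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let $G$ be strictly supermodular, possibly with ties, and let the learning rates be arbitrary positive numbers. For every $p^0\in\Int(\Delta)$, $\P_{p^0}$-almost surely, the play settles, $p^t$ converges to a quasi-strict NEEP $p^\infty$, and
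\[
\limsup_{t\to\infty}\ \frac1t\log\|p^t-p^\infty\|<0 .
\]
Conversely, for every quasi-strict NEEP $\sigma$ there is $p^0\in\Int(\Delta)$ with $\P_{p^0}(p^\infty=\sigma)>0$.
\end{theorem}

\begin{theorem}\label{thm:noties}
Let $G$ be supermodular without ties. For all positive learning rates and every $p^0\in\Int(\Delta)$, $\P_{p^0}$-almost surely, $p^t$ converges to a strict Nash equilibrium, which is played at all large stages.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:noties}]
\emph{The play settles.}
Consider the following function of the play:
\[
\Phi=\ell(\mu)+\sum_i\liminf_{t\to\infty}a_i^t .
\]
It takes integer values between $0$ and $2\sum_im_i$. Fix $\varepsilon>0$, take the plays of Lemma \ref{lem:tilt}, and let $\hat\Phi$ be the value of $\Phi$ on the second one. Since $\hat a^t\ge a^t$, each term of $\hat\Phi$ is almost surely at least the corresponding term of $\Phi$. For the level, this uses \eqref{eq:lln} for both plays.

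If $(a^t)_t$ does not settle, one of these inequalities is almost surely strict. This follows from Proposition \ref{prop:window} if $\mu$ does not stall, and from Proposition \ref{prop:ties} if it does. Therefore
\[
\P_{p^0}(\text{the play does not settle})\ \le\ \E[\hat\Phi]-\E[\Phi]\ \le\ 2\varepsilon\sum_im_i .
\]
As $\varepsilon$ is arbitrary, the play settles almost surely.

\emph{The limit.}
Suppose that $a_{-j}^t=b_{-j}$ for all large $t$. By \eqref{eq:z}, $p_j^t$ converges exponentially fast to some $\sigma_j$ whose support is the whole set of best replies to $b_{-j}$. By the Borel--Cantelli lemma, $\sum_t(1-p_k^t(b_k))<\infty$ for $k\ne j$. With $\sigma=(\sigma_j,b_{-j})$, we thus have $\sum_t\|p^t-\sigma\|<\infty$. For $k\neq j$ and $c\ne b_k$, it follows that
\[
\log\frac{p_k^t(c)}{p_k^t(b_k)}=t\,\big(u_k(c,\sigma_{-k})-u_k(\sigma)\big)+Y^t+O(1),
\]
where $(Y^t)_t$ is the martingale part of the left-hand side. It has bounded increments, so almost surely $Y^t=o(t)$ and $Y^t$ does not tend to $-\infty$. The left-hand side does tend to $-\infty$. Hence $u_k(c,\sigma_{-k})<u_k(\sigma)$, and $p_k^t(c)$ decays exponentially.

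So $\sigma$ is a quasi-strict NEEP and the convergence is exponential. Without ties, $\sigma_j$ is pure and $\sigma$ is strict. By the Borel--Cantelli lemma it is then played at all large stages.

\emph{The converse.}
Let $\sigma=(\sigma_j,b_{-j})$ be a quasi-strict NEEP. Choose $p^0\in\Int(\Delta)$ such that $p_j^0$, conditioned on the support of $\sigma_j$, equals $\sigma_j$. Let $E$ be the event that $a_{-j}^t=b_{-j}$ for all $t$. On $E$, $p_j^t$ is a deterministic sequence $q^t$ converging to $\sigma_j$, and almost surely $p^\infty=\sigma$. Let $\tilde\P$ be the law under which $a_{-j}^t=b_{-j}$ for all $t$ and the $a_j^t$ are independent with laws $q^t$. Then
\[
\P_{p^0}(E)=\tilde\E\Big[\prod_{t\ge0}\prod_{k\ne j}p_k^t(b_k)\Big].
\]
By the strong law of large numbers and quasi-strictness, $1-p_k^t(b_k)$ decays exponentially $\tilde\P$-almost surely. The product is therefore positive, and $\P_{p^0}(E)>0$.
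\end{proof}

A quasi-strict NEEP $\sigma$ has maximal support among the NEEP. Indeed, if a NEEP has a larger support, each of its actions is a best reply to $\sigma$. So in strictly supermodular games every limit has maximal support, as observed in the examples of \cite{DGR}. Maximal support is not sufficient, and quasi-strictness is the exact condition. Examples 5 and 6 of \cite{DGR} are strictly supermodular for suitable orders, and Theorem \ref{thm:main} recovers the conclusions obtained there.

\begin{example}
Two firms choose prices in $\{1,\dots,5\}$ and earn $u_i(a)=a_i(3-a_i+a_{-i})$. The pure equilibria are $(2,2)$, $(3,3)$ and $(4,4)$, and both firms have a tie at the two extreme ones. The only quasi-strict NEEP is $(3,3)$. So EW converges almost surely to $(3,3)$, for all learning rates and all positive initial weights.
\end{example}

Proposition \ref{prop:slide} also applies to fictitious play. In a two-player game, a \emph{continuous-time fictitious play} with initial belief $x(1)\in\Delta$ is a map $x:[1,\infty)\to\Delta$ with $s\,x_i(s)=x_i(1)+\int_1^sy_i(r)\,dr$, where $y_i(r)$ is a mixed best reply to $x_{-i}(r)$, measurable in $r$.

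\begin{corollary}\label{cor:fp}
Let $G$ be a two-player supermodular game without ties. For all initial beliefs outside a closed set of Lebesgue measure zero, every continuous-time fictitious play converges to a strict Nash equilibrium.
\end{corollary}

\begin{proof}
Associate with $x$ the adaptive path $\mu$ equal to $x(1)$ on $(0,1)$ and to $y(s)$ for $s\ge1$. If $\mu$ stalls, a strict equilibrium is a cluster point of $x$ by Lemma \ref{lem:stall}. Near that equilibrium $x$ moves straight towards it, so $x$ converges.

Use the tail probabilities $x_i(\{c,\dots,m_i\})$, $c\ge2$, as coordinates on $\Delta$, and write $\ll$ for strict inequality in all coordinates. Let $x,x'$ be fictitious plays with $x(1)\ll x'(1)$, and let $\mu,\mu'$ be their paths. Put $z_f(s)=s\,x(s)[g_f]$, define $z_f'$ likewise, and let $M_f(r)=z'_f(1+\lambda r)-\lambda z_f(1+r)$. For all $\lambda$ near $1$, $M_f(0)>0$ for every nonconstant $g_f$.

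As long as these $M_f(r)$ are positive, no comparison satisfies $z_f(1+r)\ge0\ge z'_f(1+\lambda r)$. (For constant $g_f$, this holds because $g_f\ne0$.) So every best reply to $x'(1+\lambda r)$ is at least every best reply to $x(1+r)$, and the $M_f$ are nondecreasing. They therefore stay positive forever, and $\mu'$ dominates $\mu$ with some window. By Proposition \ref{prop:slide}, either $x$ converges to a strict equilibrium or $\ell(\mu')>\ell(\mu)$.

Consider the set of initial beliefs from which some fictitious play fails to converge to a strict equilibrium. It contains no $\ll$-chain of more than $m_1+m_2$ points. Neither does its closure, since $\ll$ is an open relation. The closure thus meets each line of direction $(1,\dots,1)$ in a finite set, and it is null by Fubini's theorem.
\end{proof}

\section{A Supermodular Game without Convergence}\label{sec:counter}

Example 1 of \cite{DGR} is a supermodular game with ties where $p^t$ oscillates, but only if one player starts exactly at the uniform distribution. One might hope that such coincidences are the only obstacle to convergence in supermodular games. This is not the case.

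\begin{theorem}\label{thm:counter}
There is a supermodular game with eight players and two actions per player with the following property. With learning rates equal to $1$ and for every $p^0\in\Int(\Delta)$, with positive probability neither $p^t$ nor its time average converges.
\end{theorem}

\begin{proof}
For each $k\in\mathbb Z/4\mathbb Z$ there are two players, whom we denote by their actions $x_k,h_k\in\{0,1\}$. Action $0$ always pays $0$. Action $1$ pays
\[
-x_{k+1}\ \text{ to player }h_k,\qquad\qquad h_k-4x_{k+1}\ \text{ to player }x_k .
\]
The game is supermodular when the actions are ordered by $0<1$ for even $k$ and by $1<0$ for odd $k$. Let $X_k(t)$ and $H_k(t)$ count the stages before time $t$ at which $x_k=1$ and $h_k=1$. The log-odds of action $1$ at stage $t$ are
\begin{equation}\label{eq:odds}
-X_{k+1}(t)+O(1)\ \text{ for }h_k,\qquad\qquad H_k(t)-4X_{k+1}(t)+O(1)\ \text{ for }x_k .
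\end{equation}
Here and below, the implied constants depend only on $p^0$. Once $x_{k+1}$ stops playing $1$, rare plays of $1$ by $h_k$ switch $x_k$ on after an exponentially long delay. We show that action $1$ can travel around the cycle forever in this way.

Let $S_0=10^2$, $T_0=10^4$, $S_1=10^6$, $T_1=10^8$, and
\[
S_{m+2}=e^{S_m/4},\qquad T_{m+2}=e^{4T_m}.
\]
By induction, each term of the sequence $S_0,T_0,S_1,T_1,S_2,\dots$ is at least $100$ times the previous one, and $S_{m+1}\ge T_m^6$ for $m\ge2$. Reading the indices of players modulo $4$, consider for $m\ge1$ the requirements:
\begin{enumerate}
\item[($a_m$)] $H_m(T_{m-1}/2)\ge\sqrt{T_{m-1}}$;
\item[($b_m$)] $x_m=1$ at all stages in $[T_{m-1}/2,\,S_m)$;
\item[($c_m$)] $x_m=h_m=0$ at all stages in $[T_m,\,S_{m+3})$.
\end{enumerate}
They are all met by the play in which $x_m=h_m=1$ on $[S_{m-1},T_m)$ for each $m\ge1$, and all other actions are $0$. Fix a large $m_0$ and condition on following this play before time $S_{m_0}$, an event of positive probability. Only requirements with $m\ge m_0-2$ can still fail. For each of them, we bound the conditional probability that it fails while no requirement has failed at an earlier stage.

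\emph{Requirement $(a_m)$.} By $(c_{m-3})$, we have $X_{m+1}(t)\le T_{m-3}+1$ for $t<S_m$. By \eqref{eq:odds}, at each stage in $[T_{m-1}/4,T_{m-1}/2)$ player $h_m$ plays $1$ with conditional probability at least a constant times $e^{-T_{m-3}}=T_{m-1}^{-1/4}$. Comparison with a binomial variable and Chebyshev's inequality give the bound $O(T_{m-1}^{-3/4})$.

\emph{Requirement $(b_m)$.} By $(a_m)$ and $(c_{m-3})$, the log-odds of $x_m$ at the stages concerned are at least $\sqrt{T_{m-1}}-\log T_{m-1}-O(1)$. There are at most $S_m$ such stages, and $\log S_m\le S_{m-2}\le T_{m-1}^{1/6}$. This gives the bound $O(e^{-\sqrt{T_{m-1}}/2})$.

\emph{Requirement $(c_m)$.} Let $t\in[T_m,S_{m+3})$ and $t'=\min(t,S_{m+1})$. By $(b_{m+1})$, $X_{m+1}(t)\ge t'/2-1$. Also $H_m(t)\le T_m+1\le t'+1$. So the log-odds of $x_m$ and $h_m$ are both at most $-t'/2+O(1)$. Summing over $t$ gives the bound $O(e^{-T_m/2}+S_{m+3}e^{-S_{m+1}/2})=O(e^{-T_m/2})$.

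These bounds are summable in $m$, so their total is less than $1$ for large $m_0$. With positive probability, all requirements hold. The frequency of $x_0=1$ then has upper limit $1$ and lower limit $0$, and \eqref{eq:lln} concludes the proof.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item How long does the play take to settle? The exponential rate in Theorem \ref{thm:main} is asymptotic and may be random. Proposition \ref{prop:slide} uses compactness and gives no bound on the settling time.

\item In the game of Theorem \ref{thm:counter}, the play moves on only after longer and longer pauses. In an arbitrary supermodular game, and for almost every $p^0$, does $p^t$ approach the set of Nash equilibria outside a set of stages of logarithmic density zero?

\item Corollary \ref{cor:fp} concerns continuous time and almost every initial belief. Can the exceptional set contain cycles in a two-player supermodular game, and what happens for discrete-time fictitious play?
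\end{enumerate}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

a) The update rule gives $p^{t+1}(a)\le e^{nL}p^t(a)$ for every $a\in A$. Let $a,a'$ be independent draws from $p^t$. For any map $\phi$ defined on $A$,
\[
\P\big(\phi(a^{t+1})\ne\phi(a^t)\mid\cF_t\big)\ \le\ e^{nL}\,\P\big(\phi(a)\ne\phi(a')\big).
\]
For $\phi=g_f$, the last probability is at most $2v_f^t/\alpha^2$. If $G$ is strictly supermodular, then for each $j\ne i$,
\[
v_f^t\ \ge\ \E\big[\Var(g_f(a)\mid a_{-j})\big]\ \ge\ \frac{\alpha^2}{2}\,\P(a_j\ne a_j').
\]
So for $\phi(a)=a_{-i}$, that probability is at most $2nv_f^t/\alpha^2$. In both cases we conclude by the Borel--Cantelli lemma, applied separately to the even and to the odd stages.

b) Let $\xi^r=g_f(a^r)-p^r[g_f]$. Since $|\kappa\xi^r|\le1$, we have $\E[e^{\pm\kappa\xi^r}\mid\cF_r]\le1+\kappa^2v_f^r\le e^{\kappa^2v_f^r}$. For each choice of sign,
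\[
\exp\Big(\kappa\Big(\pm\sum_{r=t}^{T-1}\xi^r-\kappa(V_f^T-V_f^t)\Big)\Big),\qquad T=t,t+1,\dots,
\]
is thus a positive supermartingale starting at $1$. It ever exceeds $e^{\kappa x}$ with probability at most $e^{-\kappa x}$. Passing from integer to real times adds at most $L$, and a union bound over $f$ and the sign gives the result. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:tilt}}

We use two classical facts. Under a product probability on $A$, nondecreasing functions have nonnegative covariance \cite{Harris}. If $p,q\in\Delta(A)$ and $q[\phi]\ge p[\phi]$ for every nondecreasing $\phi$, there is a pair $(a,\hat a)$ with marginals $p$ and $q$ such that $\hat a\ge a$ \cite{Strassen}.

Fix $\theta>0$ with $\theta|\cC|\le\min(\varepsilon,1/(4L))$. Suppose that the two plays are constructed and ordered before stage $t$. Then $\hat z_f^t\ge z_f^t$ for all $f$. So each ratio $\hat p_i^t/p_i^t$ is nondecreasing on $A_i$, and $\hat p^t$ stochastically dominates $p^t$. Put
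\[
\theta_f^t=\frac{\theta}{1+\hat V_f^{t+1}},\qquad
\psi^t=\sum_f\theta_f^t\big(g_f-\hat p^t[g_f]\big),\qquad
q^t(a)=\big(1+\psi^t(a)\big)\,\hat p^t(a).
\]
These quantities depend only on $\hat a^0,\dots,\hat a^{t-1}$. As $|\psi^t|\le1/2$ and $\hat p^t[\psi^t]=0$, $q^t$ is a probability on $A$. For nondecreasing $\phi$,
\begin{equation}\label{eq:tilt}
q^t[\phi]-\hat p^t[\phi]=\sum_f\theta_f^t\Cov_{\hat p^t}(g_f,\phi),
\end{equation}
and all the terms are nonnegative. We can therefore draw $(a^t,\hat a^t)$ with conditional marginals $p^t$ and $q^t$ and with $\hat a^t\ge a^t$. This gives b), and $(a^t)_t$ has law $\P_{p^0}$.

The relative entropy of $q^t$ with respect to $\hat p^t$ is at most
\[
\hat p^t\big[(\psi^t)^2\big]\le|\cC|\sum_f(\theta_f^t)^2\,\hat v_f^t .
\]
Moreover $\sum_t\hat v_f^t/(1+\hat V_f^{t+1})^2\le\int_0^\infty(1+x)^{-2}dx=1$. By the chain rule, the relative entropy of the law of $(\hat a^t)_t$ with respect to $\P_{p^0}$ is at most $\theta^2|\cC|^2\le\varepsilon^2$. This gives absolute continuity, and Pinsker's inequality completes a).

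For c), the increments of $\hat z_f^t-z_f^t$ belong to $\{0\}\cup[\alpha,2L]$. By the Borel--Cantelli lemma, it suffices to show that their conditional means $d^t=q^t[g_f]-p^t[g_f]$ have an infinite sum when $f$ is active. By \eqref{eq:tilt}, $d^t\ge\theta_f^t\hat v_f^t$. If $\hat V_f^\infty=\infty$, the series $\sum_t\hat v_f^t/(1+\hat V_f^{t+1})$ diverges and we are done.

Otherwise $\hat V_f^\infty<\infty=V_f^\infty$. Take an ordered pair $a\le a'$ with marginals $p^t$ and $\hat p^t$. Then
\[
v_f^t\ \le\ 2\hat v_f^t+2\E\big[(g_f(a')-g_f(a))^2\big]\ \le\ 2\hat v_f^t+4L\big(\hat p^t[g_f]-p^t[g_f]\big)\ \le\ 2\hat v_f^t+4Ld^t,
\]
and again $\sum_td^t=\infty$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:drift}}

Let $a\sim p$ and $\hat a\sim\hat p$ be independent. For $f=(i,c,d)$,
\begin{equation}\label{eq:pair}
\P(a_i=d,\hat a_i=c)\le e^{-D_f},\qquad
\frac{\P(a_i=c,\hat a_i=d)}{\P(a_i=d,\hat a_i=c)}=e^{\hat z_f-z_f}.
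\end{equation}
Summing the first relation over $f$ gives a).

For b), let $E$ be the event that $\{a_i,\hat a_i\}=\{c,d\}$ for some comparison $f'=(i,c,d)$ with $\hat z_{f'}-z_{f'}<K$. By \eqref{eq:pair}, $\P(E)\le(1+4n)R(p,\hat p)\le5nR(p,\hat p)$.

Condition on the coordinatewise minimum $a\wedge\hat a$ and maximum $a\vee\hat a$, which determine whether $E$ occurs. Put
\[
X=g_f(\hat a)-g_f(a),\qquad H=g_f(a\vee\hat a)-g_f(a\wedge\hat a),
\]
so that $|X|\le H\le2L$. Outside $E$, each event $\{\hat a_i<a_i\}$ has conditional probability at most $e^{-K}=1/(4n)$ by \eqref{eq:pair}. So $X=H$ with conditional probability at least $3/4$, and the conditional mean of $X$ is at least $H/2$. Since $X^2/(4L)\le H/2$, the conditional mean of $X-X^2/(4L)$ is nonnegative outside $E$. On $E$ we use $X-X^2/(4L)\ge-3L$. Hence
\[
\E[X]\ \ge\ \frac{\E[X^2]}{4L}-15nL\,R(p,\hat p).
\]
By independence, $\E[X^2]\ge\Var_p(g_f)+\Var_{\hat p}(g_f)$, and $1/(4L)=2\kappa$. \hfill$\Box$

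\end{document}
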